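\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A short proof of the exact theory of next-token prediction\\ in diagonal linear attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An and Huang solved a teacher-student model of next-token prediction with linear attention, diagonal weights and Gaussian tokens. We give a short rigorous proof of their state equation, noiseless free energy, and test and training errors. It holds for a positive ridge, when the token dimension and the number of examples grow proportionally and the context length is either fixed or divergent. The proof rests on a second-moment bound and a real monotone equation, and uses no replicas, complex resolvents or martingales. For fixed context length, the scaling laws and the double descent under label noise follow from the limiting formulas.
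\end{abstract}

\maketitle

\textit{Introduction.}---
Solvable models help to explain what a transformer~\cite{Vaswani} learns by predicting the next token. An and Huang~\cite{AH} recently proposed such a model and obtained its learning curves in closed form. They gave a random-matrix derivation, and a replica calculation supported by a stability analysis. Their solution has a double-descent peak whose position is set by the context length, and it reduces to ridge shrinkage for extensive contexts.

The model is a ridge regression, so its errors are governed by a resolvent~\cite{DW,Hastie}. The resolvents of sample covariance matrices are classical~\cite{MP,SB,BZ}, and Wishart matrices with blocks of fixed size have also been studied~\cite{MS}. The shortest argument of this kind that we know is due to Yaskov~\cite{Yaskov}. It treats independent isotropic rank-one terms with a complex resolvent, a leave-one-out identity and a martingale argument. Here, however, each example contributes a block of dependent columns with unequal variances. One column also has a nonzero mean, which creates a spike in the Gram matrix. The spike enters the test error, so it cannot just be discarded as a finite-rank perturbation.

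We prove the solution of Ref.~\cite{AH} from two observations. First, one second-moment bound shows that the spike direction is learned, removes it from the test error, and settles every divergent context length. Second, at fixed context length the \emph{random} trace of the resolvent nearly solves a real equation whose slope is bounded below. This gives convergence, self-averaging, uniqueness and the replica stability inequality at once.

The leave-one-out identity is a block version of the classical one~\cite{SB,Yaskov}. Real monotone fixed-point equations are familiar in ridge regression~\cite{CM}, as are the differentiation and integration of the resolvent in the ridge parameter~\cite{DW,TV}. The formulas themselves, and the Gaussian integration over the weights, come from Ref.~\cite{AH}. We did not have access to its Supplemental Material, which may use the same leave-one-out identity, and we rely on none of its results.

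\textit{Model.}---
Each of the $P$ independent examples is a matrix $X^\mu\in\mathbb R^{D\times N}$ with iid $\mathcal N(0,1/D)$ entries and last column $x^\mu$. Put
\begin{equation}
S_\mu=\tfrac1NX^\mu(X^\mu)^\top,\qquad A_\mu=S_\mu\diag(x^\mu).
\end{equation}
A student $w\in\mathbb R^D$ predicts $A_\mu w$. The labels are $A_\mu w^*+\xi^\mu$, where the teacher $w^*\sim\mathcal N(0,I)$, the noises $\xi^\mu\sim\mathcal N(0,\Delta I)$ and the tokens are all independent. With $\delta=w-w^*$, the energy is given by
\begin{equation}
\beta\mathcal H=\frac{\beta}{2P}\sum_\mu\norm{A_\mu\delta-\xi^\mu}^2+\frac\lambda2\norm w^2 .
\label{eq:energy}
\end{equation}
We write $Z=\int\exp(-\beta\mathcal H)\,dw$, use $\avg{\cdot}$ for the thermal average and $\E$ for the disorder average, and set
\begin{equation*}
J=\frac1P\sum_\mu A_\mu^\top A_\mu,\quad H=\lambda I+\beta J,\quad G=H^{-1}.
\end{equation*}
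For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ the Frobenius norm. Note that $\norm G\le1/\lambda$.

Let $e=(1,\dots,1)^\top/\sqrt D$. We check below that
\begin{equation}
\begin{gathered}
\E A_\mu^\top A_\mu=aI+a'D\,ee^\top,\\
a=\frac{(N+1)(D+N+2)+2}{N^2D^3},\quad a'=\frac{D+2N+2}{N^2D^3}.
\end{gathered}
\label{eq:mean}
\end{equation}
The errors are normalized by the bulk signal $a_0=aD$~\footnote{This is how we read the dominant part of the signal in Ref.~\cite{AH}, and it reproduces the formulas there. Dividing by the whole signal $\E\norm{A_\mu w^*}^2=D(a+a')$ would multiply the three limiting errors by $(N+1)/(N+2)$ at fixed $N$.}:
\begin{align*}
\varepsilon_g^{\rm Bayes}&=\E_{\rm new}\norm{A_{\rm new}\avg\delta}^2/a_0,\\
\varepsilon_g^{\rm Gibbs}&=\E_{\rm new}\avg{\norm{A_{\rm new}\delta}^2}/a_0,\\
\varepsilon_t^{\rm Gibbs}&=\avg{\delta^\top J\delta}/a_0 .
\end{align*}
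Here $\E_{\rm new}$ averages over one fresh example only, and all three errors refer to the clean labels.

We fix $\lambda>0$ and let $D\to\infty$ with
\begin{equation}
\frac PD\to\alpha,\qquad b_D\equiv\beta a\to b,\qquad\tau_D\equiv\frac{\beta\Delta}P\to\tau,
\label{eq:limit}
\end{equation}
where $\alpha,b\in(0,\infty)$ and $\tau\in[0,\infty)$. Both temperature scalings of Ref.~\cite{AH} satisfy $\beta a\to b$. The context length $N$ is either fixed or tends to infinity at any rate, which includes $N=\nu D$. Define
\begin{equation}
\Psi(z)=\begin{cases}\alpha\sum_{c=1}^2m_c\ln(1+c\theta z),&N\text{ fixed},\\ bz,&N\to\infty,\end{cases}
\end{equation}
with $m_1=N-1$, $m_2=1$ and $\theta=b/[\alpha(N+1)]$.

\smallskip
\noindent\textbf{Theorem.} \emph{Under these assumptions the state equation
\begin{equation}
1/\chi=\lambda+\Psi'(\chi)
\label{eq:state}
\end{equation}
has a unique positive root, and
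\begin{align}
\chi_D\equiv\tfrac1D\tr G&\to\chi,\label{eq:chi}\\
\tfrac{\lambda^2}D\tr G^2&\to Q_1^{(0)}\equiv\frac{\lambda^2\chi^2}{1+\chi^2\Psi''(\chi)},\label{eq:Q10}\\
\tfrac1D\ln\det H&\to L\equiv\lambda\chi-1-\ln\chi+\Psi(\chi).\label{eq:L}
\end{align}
If $\Delta=0$, the free energy is given by
\begin{equation}
\tfrac1D\ln Z\to\tfrac12\ln2\pi-\tfrac12L-\tfrac\lambda2(1-\lambda\chi).
\label{eq:free}
\end{equation}
With or without noise,
\begin{align}
\varepsilon_g^{\rm Bayes}&\to Q_1\equiv Q_1^{(0)}+\tau\big(\chi-Q_1^{(0)}/\lambda\big),\label{eq:bayes}\\
\varepsilon_g^{\rm Gibbs}&\to Q_0\equiv Q_1+\chi,\label{eq:gibbs}\\
\varepsilon_t^{\rm Gibbs}&\to\big[1+\tau+\lambda(\lambda-\tau)\chi-\lambda Q_0\big]/b.\label{eq:train}
\end{align}
Moreover, $\norm{\avg\delta}^2/D\to Q_1$ and $\avg{\norm\delta^2}/D\to Q_0$. All these limits hold in $L^1$. They therefore hold for disorder averages and, in probability, for single instances.}
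\smallskip

To see that the root exists and is unique, write Eq.~\eqref{eq:state} as $F(\chi)=1$, where $F(z)=\lambda z+z\Psi'(z)$. In both regimes $z\Psi'(z)$ is increasing, so
\begin{equation}
F(0)=0,\qquad F'(z)\ge\lambda\quad(z\ge0).
\label{eq:slope}
\end{equation}
At the root, $1+\chi^2\Psi''(\chi)=\chi F'(\chi)>0$. For fixed $N$ this is the stability inequality $\alpha\chi^2g_2<1$ of Ref.~\cite{AH}, since $\alpha g_2=-\Psi''(\chi)$ in its notation.

\textit{Random matrix theory.}---
We begin with the mean and variance of $J$, for arbitrary $N$. Drop the index $\mu$. Expanding $S^2$ over pairs of columns and averaging over the first $N-1$ columns gives
\begin{equation*}
N^2\E[S^2|x]=\Big(\norm x^2+\tfrac{2(N-1)}D\Big)xx^\top+\tfrac{(N-1)(D+N)}{D^2}I .
\end{equation*}
Now $(A^\top A)_{ij}=x_ix_j(S^2)_{ij}$. We also have $\E x_i^2x_j^2=(1+2\delta_{ij})/D^2$ and $\E\norm x^2x_i^2x_j^2=(1+4/D)\,\E x_i^2x_j^2$. These identities give Eq.~\eqref{eq:mean}. Hence
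\begin{equation}
\beta J=b_DI+\kappa\,ee^\top+R,\qquad\E R=0,
\label{eq:split}
\end{equation}
where $\kappa=\beta a'D$ is of order $D/N$.

For the variance, let $s=1/N+1/D$, so that $a$ is of order $s/D^2$. The inequality $2x_i^2x_j^2\le x_i^4+x_j^4$ gives
\begin{equation*}
\norm{A^\top A}_F^2\le\sum_ix_i^4(S^4)_{ii}\le\norm S^3\sum_ix_i^4S_{ii}.
\end{equation*}
The variables $x_i^2$ and $S_{ii}$ have $L^6$ norm $O(1/D)$, and $\norm S$ has $L^6$ norm $O(s)$. For fixed $N$, the last bound follows from $\norm S\le\tr S$. In general it follows from the one external estimate we use: the norm of a $D\times N$ standard Gaussian matrix exceeds $\sqrt D+\sqrt N+t$ with probability at most $2\exp(-t^2/2)$ \cite[Cor.~5.35]{Vershynin}. H\"older's inequality gives $\E\norm{A^\top A}_F^2=O(s^3/D^2)$. Since the examples are independent,
\begin{equation}
\E\norm R_F^2\le\frac{\beta^2}P\,\E\norm{A^\top A}_F^2=O(1+D/N).
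\label{eq:var}
\end{equation}

Let $\bar G=(\E H)^{-1}$. The resolvent identity reads
\begin{equation}
G=\bar G-GR\bar G .
\label{eq:res}
\end{equation}
Apply it to $e$ and use $\bar Ge=e/(\lambda+b_D+\kappa)$. This yields
\begin{equation}
\kappa\,\E\norm{Ge}\le1+\E\norm R_F/\lambda=O(\sqrt D).
\label{eq:spike}
\end{equation}

\emph{The state equation for fixed $N$.} Write $H=\lambda I+\sum_\mu M_\mu$, where $M_\mu=(\beta/P)A_\mu^\top A_\mu$ has rank at most $N$. Define
\begin{equation*}
G_\mu=(H-M_\mu)^{-1},\qquad T_\mu=G_\mu^{1/2}M_\mu G_\mu^{1/2},
\end{equation*}
so that $G=G_\mu^{1/2}(I+T_\mu)^{-1}G_\mu^{1/2}$. With $\phi(t)=t/(1+t)$, it follows that
\begin{equation}
\begin{gathered}
\tr M_\mu G=\tr\phi(T_\mu)\in[0,N],\\
0\le\tr G_\mu-\tr G=\tr G_\mu\phi(T_\mu)\le N/\lambda .
\end{gathered}
\label{eq:loo}
\end{equation}
The trace of $HG=I$ is therefore the exact sum rule
\begin{equation}
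1=\lambda\chi_D+\frac1D\sum_\mu\tr\phi(T_\mu).
\label{eq:sum}
\end{equation}

It remains to find the spectrum of $T_1$. With $X=X^1$ and $x=x^1$, we have $M_1=\theta_DVKV^\top$, where
\begin{equation*}
V=\sqrt D\,\diag(x)X,\quad K=X^\top X,\quad\theta_D=\frac\beta{PN^2D}.
\end{equation*}
Here $\theta_D\to\theta$, and $K\to I_N$ in probability by the law of large numbers. Separate the mean of $V$ as $V=U+e\,(0,\dots,0,1)$. The rows of $\sqrt D\,U$ are iid copies of
\begin{equation*}
(g_1g_N,\dots,g_{N-1}g_N,\;g_N^2-1),
\end{equation*}
with independent standard normal $g_k$. This vector is centered and has covariance $C=\diag(1,\dots,1,2)$.

Condition on $G_1$, which is independent of $U$. The sum $\sum_{ij}(G_1)_{ij}U_{ik}U_{jl}$ has mean $C_{kl}\tr G_1/D$. Terms with different index sets $\{i,j\}$ are uncorrelated, so its variance is $O(\norm{G_1}_F^2/D^2)=O(1/D)$. The mean of $V$ contributes
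\begin{equation*}
\norm{V^\top G_1V-U^\top G_1U}\le(2\norm U_F+1)\norm{G_1e}.
\end{equation*}
This tends to zero in probability. Indeed, $\E\norm U_F^2=N+1$, and $\E\norm{G_1e}\to0$ by Eq.~\eqref{eq:spike}, because $\kappa$ is of order $D$ and $G_1$ is the resolvent of the same model with $P-1$ examples and inverse temperature $\beta(P-1)/P$. Using Eq.~\eqref{eq:loo} and $\chi_D\le1/\lambda$, we conclude that
\begin{equation}
\theta_DK^{1/2}V^\top G_1VK^{1/2}-\theta\chi_DC\to0
\label{eq:T}
\end{equation}
in probability.

The first matrix in Eq.~\eqref{eq:T} is $N\times N$ and has the same nonzero eigenvalues as $T_1$. Since $\phi$ is Lipschitz on $[0,\infty)$,
\begin{equation*}
\tr\phi(T_1)-\Phi(\theta\chi_D)\to0,\qquad\Phi(u)\equiv\sum_cm_c\,\phi(cu).
\end{equation*}
This difference is bounded by $N$, so it tends to zero in $L^1$. By symmetry, its law is unchanged when $T_1$ is replaced by any $T_\mu$. As $F(z)=\lambda z+\alpha\Phi(\theta z)$, Eqs.~\eqref{eq:slope} and \eqref{eq:sum} give
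\begin{equation}
\lambda\,\E|\chi_D-\chi|\le\E|F(\chi_D)-1|\to0 .
\end{equation}
This proves Eq.~\eqref{eq:chi} for fixed $N$ and every $\lambda>0$.

\emph{The other two traces.} Regard $\chi_D$ and $\chi$ as functions of $\lambda$. Since $\partial_\lambda\chi_D=-\tr G^2/D$ and $0\le\partial_\lambda^2\chi_D\le2/\lambda^3$,
\begin{equation*}
\Big|\frac{\tr G^2}D-\frac{\chi_D(\lambda)-\chi_D(\lambda+\eta)}\eta\Big|\le\frac\eta{\lambda^3}\qquad(\eta>0).
\end{equation*}
Let $D\to\infty$ and then $\eta\to0$. Implicit differentiation gives $-\partial_\lambda\chi=\chi/F'(\chi)$, and Eq.~\eqref{eq:Q10} follows. Next,
\begin{equation*}
\tfrac1D\ln\det H=\ln\lambda+\int_\lambda^\infty\big[t^{-1}-\chi_D(t)\big]\,dt .
\end{equation*}
The integrand lies between $0$ and $\tr(\beta J)/(Dt^2)$, and $\E\tr(\beta J)/D=b_D+\kappa/D$ is bounded. By dominated convergence, we may replace $\chi_D$ by $\chi$ with an error that vanishes in $L^1$. The result equals $L$, because Eq.~\eqref{eq:state} gives $dL/d\lambda=\chi$ and $L-\ln\lambda\to0$ as $\lambda\to\infty$. This proves Eq.~\eqref{eq:L}.

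\textit{Observables.}---
Completing the square in Eq.~\eqref{eq:energy} shows that the Gibbs law of $\delta$ is Gaussian, with covariance $G$ and mean
\begin{equation*}
\avg\delta=G\Big(\frac\beta P\sum_\mu A_\mu^\top\xi^\mu-\lambda w^*\Big).
\end{equation*}
For $\Delta=0$ the same calculation gives
\begin{equation*}
2\ln Z=D\ln2\pi-\ln\det H-\lambda\,w^{*\top}(I-\lambda G)w^* .
\end{equation*}
For a standard Gaussian vector $g$ and a symmetric matrix $B$ of bounded norm, $g^\top Bg/D$ has mean $\tr B/D$ and variance $2\norm B_F^2/D^2=O(1/D)$. Conditioning on the tokens and taking $B=I-\lambda G$ proves Eq.~\eqref{eq:free}.

Given the tokens, $\avg\delta$ is a centered Gaussian vector with covariance
\begin{equation*}
\Sigma=G(\lambda^2I+\tau_D\beta J)G=\tau_DG+\lambda(\lambda-\tau_D)G^2 .
\end{equation*}
We have $\Sigma\preceq\ell G$ with $\ell=\max(\lambda,\tau_D)$. Thus the same variance bound applies to $B=\Sigma$ and to $B=\Sigma^{1/2}H\Sigma^{1/2}$, and gives
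\begin{equation*}
\tfrac1D\norm{\avg\delta}^2\to Q_1,\qquad\tfrac1D\avg\delta^\top H\avg\delta\to\tau+\lambda(\lambda-\tau)\chi .
\end{equation*}
Adding the thermal variance $\chi_D$ shows that $\avg{\norm\delta^2}/D\to Q_0$. Equation~\eqref{eq:train} follows from $\beta a_0=b_DD$ and
\begin{equation*}
\beta\avg{\delta^\top J\delta}=D+\avg\delta^\top H\avg\delta-\lambda\avg{\norm\delta^2}.
\end{equation*}

For the test errors, Eq.~\eqref{eq:mean} gives, for any vector $\delta$,
\begin{equation*}
\frac{\E_{\rm new}\norm{A_{\rm new}\delta}^2}{a_0}=\frac{\norm\delta^2}D+\frac{\kappa\,(e^\top\delta)^2}{b_DD}.
\end{equation*}
The spike term is controlled by
\begin{equation*}
\E(e^\top\avg\delta)^2\le\E\avg{(e^\top\delta)^2}=\E\,e^\top(\Sigma+G)e\le(1+\ell)\E\norm{Ge}.
\end{equation*}
By Eq.~\eqref{eq:spike}, it contributes $O(D^{-1/2})$ in $L^1$ to either test error. This proves Eqs.~\eqref{eq:bayes} and \eqref{eq:gibbs}, and with them the theorem for fixed $N$.

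\textit{Extensive context length.}---
The arguments for the other two traces and for the observables used the assumption of fixed $N$ only through Eq.~\eqref{eq:chi}. So it suffices to prove that limit when $N\to\infty$. By Eqs.~\eqref{eq:var} and \eqref{eq:res},
\begin{equation*}
\E\Big|\chi_D-\frac{\tr\bar G}D\Big|\le\frac{\E\norm R_F}{\lambda^2\sqrt D}=O\Big(\sqrt{\tfrac1N+\tfrac1D}\Big)\to0 .
\end{equation*}
All but one of the eigenvalues of $\bar G$ equal $1/(\lambda+b_D)$. Hence $\chi_D\to1/(\lambda+b)$, which is the root of Eq.~\eqref{eq:state} for $\Psi(z)=bz$. The proof of the theorem is complete.\hfill$\square$

In this regime the theorem reads
\begin{equation*}
Q_1^{(0)}=\frac{\lambda^2}{(\lambda+b)^2},\qquad Q_1=\frac{\lambda^2+\tau b}{(\lambda+b)^2}.
\end{equation*}
Thus $Q_1=1/(1+b)$ at $\lambda=\tau=1$, and $Q_1\to\tau/b$ as $\lambda\to0$.

\textit{Test-error scaling law.}---
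We now recover the learning curves of Ref.~\cite{AH} for fixed $N$. As in that work, every further limit is taken after $D\to\infty$. Put $u=\theta\chi$, $r=\lambda/\theta$ and $\hat\Delta=\tau/\theta=\lim N^2D\Delta$. Equations~\eqref{eq:state} and \eqref{eq:bayes} become
\begin{equation}
ru+\alpha\Phi(u)=1,\qquad Q_1=\frac{r^2u^2+\hat\Delta\alpha u^2\Phi'(u)}{ru+\alpha u\Phi'(u)}.
\label{eq:reduced}
\end{equation}
At fixed $\alpha$ and $\hat\Delta$, zero temperature ($\theta\to\infty$) and vanishing ridge ($\lambda\to0$) both mean $r\to0$. They therefore give the same Bayes error.

The function $\Phi$ increases from $0$ to $N$. For large $u$ we have $\Phi(u)=N-h/u+O(u^{-2})$ and $u^2\Phi'(u)\to h$, where $h=N-\frac12$. Let $r\to0$. If $\alpha N>1$, then $u$ tends to the root $u_*$ of $\alpha\Phi(u_*)=1$. Otherwise $u\to\infty$ and $ru\to1-\alpha N$. Consequently
\begin{equation}
Q_1\to\begin{cases}1-\alpha N+\dfrac{\hat\Delta\alpha h}{1-\alpha N},&\alpha N<1,\\[2ex]\hat\Delta u_*,&\alpha N>1.\end{cases}
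\end{equation}
As $\alpha N\downarrow1$, we have $u_*\sim\alpha h/(\alpha N-1)$. For $\hat\Delta>0$ this is the symmetric double-descent peak. For $\hat\Delta=0$ the limit is $(1-\alpha N)_+$, including at $\alpha N=1$, because then $Q_1\le ru$. The thermal part $\chi=ru/\lambda$ tends to $(1-\alpha N)_+/\lambda$ at zero temperature. In the ridgeless limit with $\alpha N>1$ it tends to $u_*/\theta$, and $Q_0\to(1+\tau)u_*/\theta$.

For large $\alpha$, use $\Phi(u)=(N+1)u-(N+3)u^2+O(u^3)$ and set
\begin{equation*}
\rho=\frac{N+3}{\alpha(N+1)^2},\qquad\sigma=\frac{\hat\Delta}{\alpha(N+1)}.
\end{equation*}
At fixed $r\ge0$ we have $u=O(1/\alpha)$, and Eq.~\eqref{eq:reduced} gives
\begin{equation*}
\alpha(N+1)u=1+\rho-\frac r{\alpha(N+1)}+O(\alpha^{-2}).
\end{equation*}
At the Bayes-optimal point $\lambda=\tau=1$, the theorem gives the Nishimori identities $Q_1=\chi$ and $Q_0=2Q_1$. There $r=\hat\Delta$, so $Q_1=\sigma(1+\rho)-\sigma^2+O(\alpha^{-3})$ at fixed $\hat\Delta$. For $r\to0$ we get instead $Q_1=\sigma(1+\rho)+O(\alpha^{-3})$. Finally, at fixed $b$ and $\lambda$, the expansion $\Psi'(z)=b-\rho b^2z+O(\alpha^{-2})$ and its derivative give
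\begin{equation*}
\chi=\chi_0+\rho b^2\chi_0^3,\qquad Q_1^{(0)}=\lambda^2\chi_0^2+3\rho\lambda^2b^2\chi_0^4
\end{equation*}
up to $O(\alpha^{-2})$, where $\chi_0=1/(\lambda+b)$.

\textit{Concluding remarks.}---
The thermodynamic limit of the An--Huang model follows from the variance bound~\eqref{eq:var} and the sum rule~\eqref{eq:sum}. The two values $c=1,2$ in the state equation are the variances of $g_kg_N$ and $g_N^2$. The mean of $g_N^2$ produces only the spike, which the student learns. The proof also shows that ridge shrinkage holds for every divergent context length, however slowly it grows. We have not rederived the constant in the $1/D$ correction that Ref.~\cite{AH} quotes for extensive contexts, which plays no role in the limit. Nor have we treated a ridge that vanishes before $D\to\infty$.

\section{AI use statement}
This manuscript was written by an AI model. It reports no numerical experiments.

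\end{document}
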